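# A Short Proof of the Logarithmic Cost Bound for Adaptive Uniform Sampling

Claude

*Autonomous unpublished manuscript*

---

Hit-and-Run and slice samplers often draw a point from an unknown interval by rejection from a covering interval that is shortened after every failure. Karawatzki, Leydold, and Pötzelberger showed that the expected number of trials is at most $1-\log(\rho)\,e/(1-\log 2)$, where $\rho$ is the ratio of the two initial lengths. More recently the expectation has been computed exactly by recursive methods. In this article we obtain the exact value, and hence the bound, by following a single point of the covering interval until it is discarded. The proof consists of one telescoping sum and one integral. It holds for every $0<\rho\le 1$ and every position of the target interval, and it yields the best possible factor 2 in place of $e/(1-\log 2)$.

Categories and Subject Descriptors: G.3 [**Probability and Statistics**]: Random number generation

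General Terms: Algorithms, Theory

Additional Key Words and Phrases: adaptive uniform sampling, hit-and-run sampling, shrinkage procedure, slice sampling

---

## 1. INTRODUCTION

Each move of the Hit-and-Run sampler [Smith 1984] needs a uniform point on a chord of a given region. If the region is known only through a membership oracle, one can use rejection from a longer segment. When the chord is an interval that fills a fraction $\rho$ of this segment, $1/\rho$ oracle calls are needed on average. It is much cheaper to cut the segment at every rejected point. This is the *shrinkage procedure* of Neal [2003], which appears as *adaptive uniform sampling* in the HITRO algorithms of Karawatzki et al. [2005]; see also Kiatsupaibul et al. [2011].

The cost analysis of HITRO rests on Theorem 4.1 of Karawatzki et al. [2005], which bounds the expected number of trials by $1-\log(\rho)\,e/(1-\log 2)$. Its proof passes to a stochastically slower process, applies Markov's inequality with an exponent that depends on $\rho$, sums a geometric series, and ends with a convexity estimate. Exact results have since been found for slice sampling. Yallup et al. [2026, App. E] study the expected number of trials as a function of the two overhangs of the covering interval, and arrive at an explicit cost formula. Campbell [2026, Lemma 3.3 and Prop. 3.4] conditions on the first trial, derives a second-order partial differential equation for a generating function, and solves it to get the mean. His result is formula (2) below, averaged over a random covering interval. Thus we make no claim to the formula itself.

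In this article we give a simpler proof. We do not follow the two moving endpoints. Instead we fix one point $x$ and ask when it is discarded. This happens when a trial first falls into a certain interval, and that interval depends on $x$ but not on the history of the run. No comparison process or equation for an unknown function is needed, and the answer does not have to be guessed in advance.

The idea is a continuous version of a well-known argument for Quicksort and random search trees: one key is an ancestor of another exactly when it is the first to be chosen from the range that they span (see e.g. Devroye [1988] and Seidel and Aragon [1996]). The discrete counterpart of our procedure is a variant of Quickselect that was analyzed by means of recurrences by Martínez et al. [2009].

The article is organized as follows: Section 2 describes the procedure and restates the bound. Section 3 contains the proof. In Sect. 4 we look at sharpness and at the example to which the bound was originally applied.

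## 2. ADAPTIVE UNIFORM SAMPLING

After shifting and rescaling, the target interval is $[0,\rho]$ and the covering interval is $I_1=[\lambda_0,\lambda_1]$, where

$$\lambda_0\le 0<\rho\le\lambda_1,\qquad \lambda_1-\lambda_0=1 .$$

The procedure starts with $k=1$ and runs as follows.

1. Given $U_1,\dots,U_{k-1}$, draw $U_k$ uniformly from $I_k=[\lambda_0^k,\lambda_1^k]$.
2. If $U_k\in[0,\rho]$, set $T=k$ and stop.
3. Set $I_{k+1}=[U_k,\lambda_1^k]$ if $U_k<0$, and $I_{k+1}=[\lambda_0^k,U_k]$ if $U_k>\rho$.
4. Increase $k$ by one and return to Step 1.

We write $|I|$ for the length of an interval $I$. Notice that the intervals $I_k$ are nested and contain $[0,\rho]$. Hence each trial succeeds with conditional probability $\rho/|I_k|\ge\rho$, and $\mathbf P(T\ge k)\le(1-\rho)^{k-1}$ tends to 0.

The result to be proved is the following.

**THEOREM 2.1** [KARAWATZKI ET AL. 2005]. *For all $\lambda_0\le 0<\rho\le\lambda_1$ with $\lambda_1-\lambda_0=1$, the number $T$ of trials satisfies*

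$$\mathbf E[T]\le 1-\log(\rho)\,\frac{e}{1-\log 2}. \tag{1}$$

## 3. THE EXPECTED NUMBER OF TRIALS

We prove a stronger statement. It contains Theorem 2.1 because $-\log(\rho)\ge0$ and $e/(1-\log 2)>2$.

**THEOREM 3.1.** *For all $\lambda_0\le 0<\rho\le\lambda_1$ with $\lambda_1-\lambda_0=1$,*

$$\mathbf E[T]=1+\log\frac{\rho-\lambda_0}{\rho}+\log\frac{\lambda_1}{\rho}\;\le\;1-2\log(\rho). \tag{2}$$

**PROOF.** Call a point $x\in I_1$ *active* in trial $k$ if $k\le T$ and $x\in I_k$, and denote this event by $A_k(x)$. Let $p_k(x)$ be the expectation of the random variable that equals $1/|I_k|$ on $A_k(x)$ and 0 otherwise. Integrating this variable over $x$ gives the indicator of $\{T\ge k\}$. So by Tonelli's theorem

$$\int_{I_1}p_k(x)\,dx=\mathbf P(T\ge k). \tag{3}$$

Now fix $x$ and let $J_x$ consist of $[0,\rho]$ and all points strictly between $[0,\rho]$ and $x$, i.e.,

$$J_x=\begin{cases}(x,\rho] & \text{if } x<0,\\ [0,\rho] & \text{if } 0\le x\le\rho,\\ [0,x) & \text{if } x>\rho.\end{cases}$$

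Suppose $x$ is active in trial $k$. Then $J_x\subseteq I_k$. If $U_k\in J_x$, the procedure either stops or cuts off $x$. If $U_k\notin J_x$, then $x$ is still active in trial $k+1$. Given $U_1,\dots,U_{k-1}$, the first case has probability $|J_x|/|I_k|$. Taking expectations we find

$$|J_x|\,p_k(x)=\mathbf P(A_k(x))-\mathbf P(A_{k+1}(x)).$$

The right-hand sides telescope to 1, since $\mathbf P(A_1(x))=1$ and $\mathbf P(A_k(x))\le\mathbf P(T\ge k)\to0$. Hence $\sum_{k\ge1}p_k(x)=1/|J_x|$, and summing (3) over $k$ gives

$$\mathbf E[T]=\int_{I_1}\frac{dx}{|J_x|}=\int_{\lambda_0}^0\frac{dx}{\rho-x}+\int_0^\rho\frac{dx}{\rho}+\int_\rho^{\lambda_1}\frac{dx}{x}.$$

This is the equality in (2). The inequality follows from $\rho-\lambda_0\le1$ and $\lambda_1\le1$. $\square$

*Remark.* The proof can be read as an accounting of costs. Each trial costs one oracle call, and we spread this cost evenly over the current interval. The charge to an active point $x$ is then $1/|J_x|$ times its probability of being discarded in that trial. As $x$ is discarded exactly once, its expected total charge is $1/|J_x|$.

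## 4. CONSEQUENCES

### 4.1 Best and Worst Position

Formula (2) shows how the cost depends on the position of the target interval.

**COROLLARY 4.1.** *Under the assumptions of Theorem 3.1,*

$$1-\log(\rho)\;\le\;\mathbf E[T]\;\le\;1+2\log\frac{1+\rho}{2\rho}.$$

*The lower bound is attained when $[0,\rho]$ lies at an end of $I_1$, and the upper bound when it lies in the center. The factor 2 in (2) cannot be replaced by a smaller constant.*

**PROOF.** The overhangs $a=-\lambda_0$ and $b=\lambda_1-\rho$ are nonnegative with sum $1-\rho$. Thus $(\rho+a)(\rho+b)=\rho+ab$, and (2) reads $\mathbf E[T]=1+\log\big((\rho+ab)/\rho^2\big)$. The product $ab$ is 0 when one overhang vanishes, and it takes its maximum $(1-\rho)^2/4$ when $a=b$. This gives both bounds. In the centered case $(\mathbf E[T]-1)/\log(1/\rho)\to2$ as $\rho\to0$. $\square$

The value $1-\log(\rho)$ for a target at an end is the classical one-sided case, which Karawatzki et al. [2005, §4.2] obtain from a Poisson process.

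### 4.2 A Ball in a Plate

Karawatzki et al. [2005, §4.4] apply their bound to the following model. The region is a ball of radius 1 in $\mathbb R^{n+1}$, and it is covered by the "plate" between two parallel tangent hyperplanes. The current point is uniform in the ball, and the direction is independent of it and uniform on the sphere. They find that the expected number of trials is $O(\sqrt n)$. If the integrals are evaluated exactly, the order turns out to be $\log n$.

Let $\theta$ be the angle between the direction and the normal of the plate, and let $\delta$ be the distance of the line from the center of the ball. The covering segment has length $2/|\cos\theta|$ and the chord has length $2\sqrt{1-\delta^2}$. Therefore $\rho^2=\cos^2(\theta)\,(1-\delta^2)$.

Here $\cos^2(\theta)$ is the square of one coordinate of a uniform unit vector, so it has the $\mathrm{Beta}(1/2,n/2)$ distribution. The density of $\delta$ is proportional to $\delta^{n-1}\sqrt{1-\delta^2}$, so $1-\delta^2$ has the $\mathrm{Beta}(3/2,n/2)$ distribution. For $B\sim\mathrm{Beta}(\alpha,\beta)$ we have $\mathbf E[-\log B]=\psi(\alpha+\beta)-\psi(\alpha)$, where $\psi$ is the digamma function. Since $\psi(t)=\log t+o(1)$ as $t\to\infty$, we get

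$$K_n:=\mathbf E[-2\log\rho]=\psi\Big(\frac{n+1}{2}\Big)-\psi\Big(\frac12\Big)+\psi\Big(\frac{n+3}{2}\Big)-\psi\Big(\frac32\Big)=2\log n+O(1).$$

Applying Theorem 3.1 and Corollary 4.1 conditionally on the point and the direction gives, for this model,

$$1+K_n/2\;\le\;\mathbf E[T]\;\le\;1+K_n .$$

## 5. CONCLUSION

We have derived the cost of adaptive uniform sampling from one observation: a point $x$ of the covering interval is discarded at the first trial that falls into the fixed interval $J_x$. The expected number of trials is therefore the integral of $1/|J_x|$. This gives the theorem of Karawatzki et al. [2005] under its original assumptions, with the factor $e/(1-\log2)\approx8.86$ reduced to the optimal value 2. Like that theorem, the result concerns a target set that is an interval, as is the case for Hit-and-Run sampling in a convex region.
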